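\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Dhat}{\widehat{D}}
\newcommand{\Ahat}{\widehat{A}}
\newcommand{\wsur}{w_{\mathrm{sur}}}
\newcommand{\esolve}{\eps_{\mathrm{solve}}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Finite-Budget Guarantee\\ for Simulation-Based Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the payoffs of a game come from a simulator, an analyst on a budget measures some of
them and predicts the others. Lanier, Farmer and Vorobeychik bound the true exploitability
of any equilibrium computed in this way, however adaptively the measurements were chosen.
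Their proof rests on a stitched iterated-logarithm confidence sequence. We give a
self-contained proof in three short paragraphs, whose only probabilistic tools are an
induction on the length of a random walk and a finite union bound. It proves their theorem
under the same hypotheses and removes the $\log\log$ term from the radius. Separately, we
show that the confidence sequence quoted in the original proof is invalid. We also show that
the minimum number of visits per cell, a fixed parameter of the theorem, may be chosen from
the data if the original radius is doubled, but not in general if it is left unchanged.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A defender who plans against an adaptive attacker needs to know what each pair of policies
is worth to both sides. On a realistic network those values come from expensive, noisy
simulation, so the game that gets solved is an estimate of the game that gets played.
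Regret-Weighted Payoff Sampling (RWPS), due to Lanier, Farmer and
Vorobeychik~\cite{lanier2026}, simulates the cells of the payoff matrix that appear to matter
and fills the remainder with a learned surrogate. Their main theorem, the finite-budget
guarantee~\cite[Theorem~1]{lanier2026}, bounds the true exploitability of the result by a
solver term, a statistical term and a surrogate term.

The one difficulty in proving it is adaptivity. How often a cell is simulated depends on what
earlier simulations returned, so a concentration bound for a fixed sample size does not
apply. The original proof invokes a confidence sequence whose radius shrinks with the visit
count. Such sequences are built by \emph{stitching}, which cuts time into infinitely many
epochs, tunes a supermartingale to each, and shares the failure probability among them. The
proof then shows that the radius is monotone, replaces it by its value at the minimum visit
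count $m$, and finishes with a separate perturbation lemma.

Only that one value of the radius is ever used. It is therefore enough to keep each running
average inside a band of \emph{constant} width from visit $m$ onwards. An average that leaves
the band forces a random walk with negative drift up to a fixed level, and a two-line
induction bounds the chance of that. This paper makes two contributions.

\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
  \item \textbf{An elementary proof of the full guarantee.} We prove the theorem directly
        from the definition of sub-Gaussian noise, with no cited result, no epochs and no
        martingale theory (Theorem~\ref{thm:main}). The radius we obtain is the Chernoff
        radius of a non-adaptive design with $m$ visits per cell.
  \item \textbf{The limits of the statement.} The theorem fixes $m$ in its hypotheses. The
        stronger assertion that one event serves every $m$ is false with the original radius
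        (Proposition~\ref{prop:false}), and follows from Theorem~\ref{thm:main} with twice
        that radius (Corollary~\ref{cor:all}). Neither result is needed for the main proof.
\end{enumerate}

\section{Related Work}
\label{sec:related}

The closest work is that of Lanier et al.~\cite{lanier2026}. The statement is theirs, as is
the idea of weighting surrogate error by the opponent's mixture, and theirs is the only
earlier proof we know of. It refines the bound of Tuyls et al.~\cite{tuyls2020}, which charges
twice the largest payoff error. Cousins et al.~\cite{cousins2022} express that bound by saying
that regret is $2$-Lipschitz in the payoffs. The deterministic part of our proof is the
calculation of Lanier et al., shortened by applying this Lipschitz view to the vector of
payoffs against the opponent's mixture. Jecmen et al.~\cite{jecmen2020} study the related
problem of allocating simulations to bound the regret of a given profile.

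Our probabilistic tool is classical. Eq.~\eqref{eq:ruin} below is Lundberg's inequality from
ruin theory, and we use its textbook proof by induction~\cite{dickson2005}. It is also a case
of Ville's inequality~\cite{ville1939}. Its consequence for running averages belongs to the
line-crossing bounds surveyed by Howard et al.~\cite{howard2020} and is familiar in bandit
analysis, for example as the maximal inequality of M\'enard and Garivier~\cite{menard2017}. We
claim none of these inequalities. Our observation is that this one suffices for the
finite-budget guarantee.

Iterated-logarithm confidence sequences go back to Darling and Robbins~\cite{darling1967},
whose geometric epochs we borrow for Corollary~\ref{cor:all}. The stitched boundaries of
Howard et al.~\cite{howard2021}, to which the original proof appeals, apply a line-crossing
bound once in every epoch. The inequality we use is thus a single building block of that
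construction.

\section{Method}
\label{sec:method}

\subsection{Preliminaries and problem statement}

We keep the notation of~\cite{lanier2026}. The defender has $n_D$ strategies and the attacker
has $n_A$. Cell $(i,j)$ has two \emph{entries}, the defender's payoff $D_{ij}\in[0,1]$ and the
attacker's payoff $A_{ji}\in[0,1]$. The exploitability of a pair of mixed strategies is
\[
\eps(p,q)=\max\Bigl\{\max_i\,(Dq)_i-p^\top Dq,\;\;\max_j\,(Ap)_j-q^\top Ap\Bigr\},
\]
and the two terms are the players' \emph{regrets}. We write $\hat\eps(p,q)$ for the same
quantity in an estimated game $(\Dhat,\Ahat)$. An $\esolve$-approximate equilibrium of that
game is a profile with $\hat\eps\le\esolve$.

For each entry, the $t$-th rollout of its cell returns the true value plus noise $\xi_t$. The
variables $\xi_1,\xi_2,\dots$ are independent and $\sigma$-sub-Gaussian for some $\sigma>0$,
meaning that
\begin{equation}
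\label{eq:subg}
\E\,e^{\lambda\xi_t}\le e^{\lambda^2\sigma^2/2}\qquad\text{for all real }\lambda .
\end{equation}
After $k$ rollouts the entry's average has error $\bar\xi_k=(\xi_1+\dots+\xi_k)/k$. We need
no independence between different entries.

\subsection{The budgeted estimator}

Call $(\Dhat,\Ahat)$ a \emph{build with floor $m$} if every cell is of one of two kinds. A
\emph{simulated} cell holds the averages of its first $k$ rollouts, for some $k\ge m$ that may
vary from cell to cell. A \emph{surrogate} cell holds any values within $\beta$ of the truth.
These are the hypotheses that~\cite{lanier2026} places on the output of RWPS. The weight a
mixture puts on surrogate cells is
\[
\wsur(q)=\max_i\sum_{j\,:\,(i,j)\text{ surrogate}}q_j,
\qquad
\wsur(p)=\max_j\sum_{i\,:\,(i,j)\text{ surrogate}}p_i .
\]

Given $m\ge1$ and $\delta\in(0,1)$, the finite-budget guarantee asserts that there is an event
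of probability at least $1-\delta$ on which, whatever the acquisition and stopping rules,
every $\esolve$-approximate equilibrium $(\hat p,\hat q)$ of the build obeys
\begin{equation}
\label{eq:target}
\eps(\hat p,\hat q)\le\esolve
   +2\max_{\pi\in\{\hat p,\hat q\}}\bigl[\zeta(m,\delta)+\beta\,\wsur(\pi)\bigr],
\end{equation}
where
\[
\zeta(m,\delta)=\sigma\sqrt{\frac{2\bigl(\log(4n_Dn_A/\delta)+\log\log_2(2m)\bigr)}{m}} .
\]
We will control all builds with floor $m$ on one event. That covers every way of choosing the
simulated cells, the visit counts, the fill and the equilibrium from the data.

\section{Theory: a Bound from One Random Walk}
\label{sec:theory}

The whole proof of the guarantee is in Section~\ref{sec:main}. Section~\ref{sec:floor} takes
up a separate question, and its two results are proved in the appendix.

\subsection{Finite-budget guarantee}
\label{sec:main}

\begin{theorem}[Finite-budget guarantee]
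\label{thm:main}
Fix $m\ge1$ and $\delta\in(0,1)$, and let
\[
r=r(m,\delta)=\sigma\sqrt{\frac{2\log(4n_Dn_A/\delta)}{m}} .
\]
With probability at least $1-\delta$, every build with floor $m$ and every profile $(p,q)$
satisfy
\[
\bigl|\eps(p,q)-\hat\eps(p,q)\bigr|\le 2\max_{\pi\in\{p,q\}}\bigl[r+\beta\,\wsur(\pi)\bigr].
\]
In particular Eq.~\eqref{eq:target} holds, since $r\le\zeta(m,\delta)$.
\end{theorem}

\begin{proof}
Any independent random variables with $\E\,e^{Y_t}\le1$ satisfy, for all $n\ge0$ and all real
$x$,
\begin{equation}
\label{eq:ruin}
\Pr\bigl[\,Y_1+\dots+Y_k\ge x\text{ for some }0\le k\le n\,\bigr]\le e^{-x}.
\end{equation}
This is clear if $x\le0$ or $n=0$. Otherwise condition on $Y_1$. The remaining $n-1$ steps
must reach $x-Y_1$, so by induction the probability is at most $\E\,e^{Y_1-x}\le e^{-x}$.
Letting $n\to\infty$ gives the same bound on the probability of ever reaching $x$.

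For each entry and each sign, take $Y_t=(\pm r\xi_t-r^2/2)/\sigma^2$, which has
$\E\,e^{Y_t}\le1$ by Eq.~\eqref{eq:subg}. If $\pm\bar\xi_k\ge r$ for some $k\ge m$, then
\[
Y_1+\dots+Y_k\;\ge\;\frac{kr^2}{2\sigma^2}\;\ge\;\frac{mr^2}{2\sigma^2}
   \;=\;\log\frac{4n_Dn_A}{\delta},
\]
so this happens with probability at most $\delta/(4n_Dn_A)$. There are $2n_Dn_A$ entries and
two signs. Hence, with probability at least $1-\delta$, every entry has $|\bar\xi_k|\le r$ for
all $k\ge m$.

On that event, the errors of any build with floor $m$ are at most $r$ on simulated cells and
$\beta$ on surrogate cells. Averaging each row against $q$ gives
$\|\Dhat q-Dq\|_\infty\le r+\beta\,\wsur(q)$. The defender's regret is the maximum coordinate
of $Dq$ minus an average of its coordinates, and each of these moves by at most that distance
when $\Dhat q$ replaces $Dq$. So the defender's regret moves by at most $2[r+\beta\,\wsur(q)]$,
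and likewise the attacker's by at most $2[r+\beta\,\wsur(p)]$. The larger regret moves by at
most the larger of these amounts.
\end{proof}

The same event serves the results that Lanier et al.\ derive for a fixed floor. Their
optimistic certificate and coverage bound~\cite[Corollaries~1 and~2]{lanier2026} use
concentration only to bound the errors of simulated entries, so both hold with $r$ in place of
$\zeta$. The new radius also inverts in closed form. When both surrogate weights vanish, any
floor
\[
m\ge\frac{8\sigma^2\log(4n_Dn_A/\delta)}{(\eps_{\mathrm{tgt}}-\esolve)^2}
\]
certifies a given target $\eps_{\mathrm{tgt}}>\esolve$.

\subsection{Choosing the floor from the data}
\label{sec:floor}

In the guarantee the visit counts are adaptive, while their lower bound $m$ is part of the
hypothesis. RWPS has such a bound by design, since each evaluation of a cell runs a set number
of rollouts. One might ask for more, namely a single event on which Eq.~\eqref{eq:target}
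holds for every $m$. Lanier et al.\ use their theorem in this way when they let $m\to\infty$
in their convergence result. With the radius $\zeta$ this stronger assertion is false, even
when $\esolve=0$ and there are no surrogate cells.

\begin{proposition}[The original radius needs a fixed floor]
\label{prop:false}
For all $\delta,\alpha\in(0,1)$ there are a game, a number $\sigma>0$, independent
$\sigma$-sub-Gaussian rollout noise and an integer $M$ for which the following has probability
greater than $\alpha$. For some $m\le M$, the build that gives every cell exactly $m$ rollouts
has an exact equilibrium with $\eps>2\zeta(m,\delta)$.
\end{proposition}

The example has very unequal strategy sets and specially chosen noise, so it says nothing
against the experiments in~\cite{lanier2026}. A constant factor repairs the assertion. The
resulting radius still tends to zero, which is what the limit $m\to\infty$ requires.

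\begin{corollary}[All floors at once]
\label{cor:all}
With probability at least $1-\delta$, Eq.~\eqref{eq:target} holds with $2\zeta(m,\delta)$ in
place of $\zeta(m,\delta)$, simultaneously for all $m\ge1$ and all builds with floor $m$.
\end{corollary}

Proposition~\ref{prop:false} also exposes a gap in the original proof, which starts from the
inequality
\begin{equation}
\label{eq:quoted}
\Pr\Biggl[\exists\,k\ge1:\ |\bar\xi_k|>
  \sigma\sqrt{\frac{2\bigl(\log(2/\delta')+\log\log_2(2k)\bigr)}{k}}\,\Biggr]\le\delta'
\end{equation}
\cite[Appendix~A.1]{lanier2026}. With $\delta'=\delta/(2n_Dn_A)$ this would keep every
$m$-rollout average within $\zeta(m,\delta)$ of the truth, for all $m$, with probability at
least $1-\delta$. Every exact equilibrium would then have $\eps\le2\zeta(m,\delta)$, which
contradicts the proposition at $\alpha=\delta$. So Eq.~\eqref{eq:quoted} is not valid. The
boundaries actually proved in~\cite{howard2021} have larger constants, and substituting them
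would enlarge $\zeta$. Theorem~\ref{thm:main} shows that the guarantee is nevertheless correct
with the radius its authors stated.

\section{Conclusion}
\label{sec:conclusion}

The finite-budget guarantee needs one accuracy level from one visit count onwards, and one
random walk per entry and sign supplies it. Once a floor is fixed, adaptive sampling adds
nothing to the Chernoff radius. Epochs and iterated logarithms enter only when the floor
itself is chosen after seeing the data.

\appendix
\section{Appendix}

\subsection{Proofs}

Here we prove the two results of Section~\ref{sec:floor}. Theorem~\ref{thm:main} depends on
neither.

\begin{proof}[Proof of Proposition~\ref{prop:false}]
We construct noise for which the Chernoff bound is nearly tight at every $m\le M$, show that
two rows are then likely to err in opposite directions at the same $m$, and turn those errors
into regret. The parameters are chosen in the order $M$, $n$, $\sigma$.

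Put $\mu=\delta/(80\log_2(2M))$, and take $M$ so large that $e^{-M\mu^2/4}<1-\alpha$. Put
$\theta=2^{-1/M}$. The game has $n_D=n$ rows, indexed by $u\in\{1/n,2/n,\dots,1\}$, and
$n_A=5$ columns. Row $u$ of $D$ is
\[
\bigl(\tfrac12,\;u,\;1-u^2,\;u^3,\;1-u^4\bigr),
\]
and every entry of $A$ is $\tfrac12$. Only the first column of $D$ is noisy. Its noise terms
are independent copies of $\sigma X$, where for $m=1,\dots,M$
\[
x_m=\sqrt{\frac2m\log\frac{40\,n\log_2(2m)}{\delta}},
\qquad
\Pr[X=x_m]=\Pr[X=-x_m]=\theta e^{-x_m^2/2},
\]
and $X=0$ otherwise. Since $4n_Dn_A=20n$, we have $\sigma x_m>\zeta(m,\delta)$. As
$n\to\infty$, $x_m\sim\sqrt{2\log n/m}$. So each $x_m$ tends to infinity, as does the least
distance $g$ between two of the $2M$ points $\pm x_m$. In particular $X$ is well defined for
large $n$.

We first check that $X$ is $1$-sub-Gaussian for large $n$. Fix $\Lambda>0$ with
$e^{-\Lambda^2/2}<1-\theta$. For $|\lambda|\le\Lambda$, the inequality
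$\cosh y-1\le y^2e^{|y|}/2$ gives
\[
\E\,e^{\lambda X}\le1+\lambda^2\sum_{m=1}^M x_m^2\,e^{\Lambda x_m-x_m^2/2}
\le1+\frac{\lambda^2}2\le e^{\lambda^2/2}
\]
once $n$ is large, because the sum tends to zero. For $|\lambda|>\Lambda$, at most one of the
points $\pm x_m$ is at distance less than $g/2$ from $\lambda$, so
\[
e^{-\lambda^2/2}\,\E\,e^{\lambda X}
\le e^{-\Lambda^2/2}+\theta\sum_{x\in\{\pm x_1,\dots,\pm x_M\}}e^{-(\lambda-x)^2/2}
\le e^{-\Lambda^2/2}+\theta+2Me^{-g^2/8}.
\]
The right side does not depend on $\lambda$ and is below $1$ for large $n$.

Next we find the two rows. Call a row \emph{$m$-high} if the first $m$ noise terms of its
noisy entry all equal $\sigma x_m$, and \emph{$m$-low} if they all equal $-\sigma x_m$. These
$2M$ properties are mutually exclusive, and the two with index $m$ each have probability
$\mu_m/n$, where
\[
\mu_m=\frac{\theta^m\delta}{40\log_2(2m)}\ge\mu .
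\]
The rows are independent and $\mu_m$ does not depend on $n$. By the Poisson limit of the
multinomial distribution, the numbers of rows with these properties converge jointly to
independent Poisson variables with means $\mu_m$. The probability that no $m\le M$ has both an
$m$-high and an $m$-low row therefore tends to
\[
\prod_{m=1}^M\bigl(1-(1-e^{-\mu_m})^2\bigr)\le e^{-M\mu^2/4}<1-\alpha,
\]
where we used $1-e^{-\mu_m}\ge1-e^{-\mu}\ge\mu/2$. Fix $n$ so large that $X$ is
$1$-sub-Gaussian and such a pair of rows exists with probability greater than $\alpha$. This
probability does not depend on $\sigma$.

Finally, suppose that row $s$ is $m$-high and row $t$ is $m$-low, and consider the build with
$m$ rollouts per cell. We isolate these rows with the quartic used to show that cyclic
polytopes are neighbourly~\cite{gale1963}. Expand
\[
(u-s)^2(u-t)^2=u^4-c_3u^3+c_2u^2-c_1u+c_0,
\]
where every $c_i$ is positive because $s,t>0$. Choose $\eta>0$ so small that
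$a=1-\eta(c_1+c_2+c_3+1)$ satisfies $ax_m>\zeta(m,\delta)/\sigma$. The ratio on the right does
not depend on $\sigma$, so neither does $\eta$. Define
\[
h=\frac{2\sigma x_m a}{t-s+2\sigma x_m},
\qquad
q=\bigl(a-h,\;\eta c_1+h,\;\eta c_2,\;\eta c_3,\;\eta\bigr).
\]
As $\sigma\to0$ we have $h=O(\sigma)$. So for small $\sigma$ the vector $q$ is a mixed
strategy and $\sigma x_mq_1>\zeta(m,\delta)$. For some $C$ independent of $u$,
\[
(Dq)_u=C-\eta(u-s)^2(u-t)^2+hu,
\]
and the choice of $h$ gives
\[
(Dq)_t-(Dq)_s=h(t-s)=2\sigma x_mq_1>2\zeta(m,\delta).
\]
The build raises the payoff of row $s$ against $q$ by $\sigma x_mq_1$ and lowers that of row
$t$ by the same amount, so the two tie in $\Dhat q$. Because $X$ is bounded, every other row
trails them in $\Dhat q$ by at least $\eta n^{-4}-O(\sigma)$, which is positive for small
$\sigma$. The attacker is indifferent among all columns. Hence the pure strategy $s$ and the
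mixture $q$ form an exact equilibrium of the build, while in the true game the defender gains
more than $2\zeta(m,\delta)$ by moving to $t$. There are finitely many triples $(m,s,t)$, so
one sufficiently small $\sigma$ serves them all.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
For each integer $k\ge1$, apply Theorem~\ref{thm:main} with floor $2^{k-1}$ and failure
probability $\delta_k=\delta/(k(k+1))$. These probabilities sum to $\delta$. Given $m$, let
$k=\lfloor\log_2(2m)\rfloor$, so that $m/2<2^{k-1}\le m$ and every build with floor $m$ also
has floor $2^{k-1}$. Write $L=\log(4n_Dn_A/\delta)$. Since $k(k+1)\le2k^2$ and $\log2\le L$,
\[
r(2^{k-1},\delta_k)^2\le\frac{4\sigma^2\bigl(L+\log(2k^2)\bigr)}{m}
\le\frac{8\sigma^2(L+\log k)}{m}\le4\,\zeta(m,\delta)^2 .\qedhere
\]
\end{proof}

\end{document}
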